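\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,mathtools,amssymb}
\usepackage{hyperref}

\title[Almost every time $C^{1/2}$ regularity for the Dyson equation]{Solutions of the Dyson equation with Lipschitz drift and finite variance are $C^{1/2}$ at almost every time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\cR{\mathcal R}
\newcommand\cT{\mathcal T}
\newcommand\cM{\mathcal M}
\DeclareMathOperator{\leb}{Leb}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\begin{document}

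\begin{abstract}
We consider the Dyson equation on the real line, with a drift that is uniformly Lipschitz in space and an initial probability measure with finite second moment. Without drift, Biane proved that the solution is $C^{1/3}$ at every positive time. With a drift, Pesce proved that it belongs to $L^3_tC^{1/3}_x$, locally in $t>0$. We show that at almost every time the solution is in fact $C^{1/2}$, and that its $C^{1/2}$ seminorm belongs to weak $L^{10/3}$, locally in $t>0$. Both exponents are optimal, even without drift. The semicircle law is not better than $C^{1/2}$, and we construct a compactly supported initial condition for which no power larger than $10/3$ of the seminorm is locally integrable in time.
\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}
This paper is about the H\"older regularity in space of solutions of the Dyson equation with a drift,
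\begin{equation}\label{eq:dyson}
\partial_tu+\partial_x\big(u(H[u]+b)\big)=0\quad\text{in }(0,+\infty)\times\R,
\qquad H[u](x)=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{u(s)}{x-s}\,ds.
\end{equation}
The initial condition $u_0$ lies in the set $\mathcal P_2(\R)$ of probability measures with finite second moment. The drift is a Borel function such that, for some constants $B$ and $L$,
\begin{equation}\label{eq:drift}
|b(t,0)|\le B,\qquad |b(t,x)-b(t,x')|\le L|x-x'|\qquad(t\ge0,\ x,x'\in\R).
\end{equation}
Equation \eqref{eq:dyson} governs the limiting spectrum of the Dyson Brownian motion \cite{RS}. A theory of viscosity solutions, which includes an $L^\infty$ regularizing effect, was developed in \cite{BDLL,BLL,BP}.

When $b=0$, the solution is the free convolution of $u_0$ with a semicircle law. Biane \cite{Biane} deduced from this that it is $C^{1/3}$ at every positive time. This exponent cannot be raised if one wants a statement for all times, because a cubic-root cusp may form when two components of the support merge. See \cite{BWZ} for cusps of more general free convolutions, and \cite{CV} for the De Giorgi approach to H\"older continuity for equations of this type. With a drift there is in general no explicit formula. The work closest to ours is that of Pesce \cite{Pesce}, who found an energy inequality that is stable under Lipschitz drifts and obtained
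\begin{equation}\label{eq:pesce}
\int_{t_0}^T\|u(t,\cdot)\|_{C^{1/3}}^3\,dt<+\infty\qquad(0<t_0<T).
\end{equation}

An isolated cusp lasts only an instant, whereas a regular edge of the support behaves like a square root. One may therefore hope for the exponent $1/2$ at almost every time. The difficulty is that the support can have infinitely many gaps, on all scales, which close at different times. Results in this spirit are known for equilibrium measures in generic external fields \cite{KM,CF} and for obstacle problems \cite{FRS}. We are not aware of such a result for \eqref{eq:dyson} with general initial data, even when $b=0$.

We prove (Theorem \ref{thm:main}) that, under \eqref{eq:drift}, every weak solution with $u_0\in\mathcal P_2(\R)$ satisfies
\begin{equation}\label{eq:intro}
\sup_{\lambda>0}\ \lambda^{10/3}\leb\big\{t\in[t_0,T]:\ \|u(t,\cdot)\|_{C^{1/2}}>\lambda\big\}<+\infty\qquad(0<t_0<T).
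\end{equation}
Thus in \eqref{eq:pesce} one can replace $C^{1/3}$ by $C^{1/2}$ and, at the same time, the power $3$ by any positive power below $10/3$. We also prove (Theorem \ref{thm:sharp}) that neither $1/2$ nor $10/3$ can be increased. We do not decide whether the power $10/3$ itself is always integrable.

We work with the Stieltjes transform and its characteristics in the upper half-plane. This is a classical tool: see \cite{RS,Biane}, and \cite{HL} for general potentials. The Cauchy--Schwarz argument at the end of Lemma \ref{lem:pointwise} is the one behind Biane's $C^{1/3}$ bound. The main new ingredient is a differential inequality (Lemma \ref{lem:form}) for a quantity $G$ which is conserved along characteristics when $b=0$, and which has size $\lambda^{-2}$ near an edge of the form $\lambda\sqrt x$. This inequality gives an integral bound with the homogeneity of $|G|^{-2/3}$, and the exponent $10/3=2(1+2/3)$ comes from there.

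\medskip
Section \ref{sec:reg} begins with the a priori estimates, in which the drift is included from the start, and then derives \eqref{eq:intro}. The estimates apply directly to weak solutions, so no regularization is needed. Section \ref{sec:sharp} shows that the exponents are optimal.

\section{Regularity at almost every time}\label{sec:reg}
\subsection{Notation}$\,$

\noindent$\bullet$ The letters $c,C$ denote positive universal constants, and $X\asymp Y$ means $cY\le X\le CY$. We write $\|f\|_{C^\alpha}=\sup_{x\ne x'}|f(x)-f(x')|/|x-x'|^\alpha$. For a measure this is the seminorm of its continuous density, and it is $+\infty$ if there is no such density.

\smallskip\noindent$\bullet$ A \emph{solution} of \eqref{eq:dyson} is a weakly continuous curve $(u(t))_{t\geq0}$ of probability measures such that, for all $\varphi\in C_c^\infty(\R)$ and in the sense of distributions in $t$,
\begin{equation}\label{eq:weak}
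\frac d{dt}\int\varphi\,u(t,ds)=\frac1{2\pi}\iint\frac{\varphi'(s)-\varphi'(s')}{s-s'}\,u(t,ds)\,u(t,ds')+\int b\,\varphi'\,u(t,ds).
\end{equation}
This formulation passes to weak limits, so it covers the vanishing viscosity limits used in \cite{BLL,Pesce}. By truncation, \eqref{eq:weak} holds for every smooth $\varphi$ such that $\varphi$, $(1+|s|)\varphi'$ and $\varphi''$ are bounded. Take $\varphi=s^2/(1+\varepsilon s^2)$, apply Gr\"onwall's lemma and let $\varepsilon\to0$. This bounds the second moment of $u(t)$ on $[0,T]$ in terms of $T$, $B$, $L$ and the second moment of $u_0$.

\smallskip\noindent$\bullet$ Put $\langle F\rangle=\frac1\pi\int F(s)\,u(t,ds)$. For $z=x+iy$ with $y>0$, define
\[
m=\xi+iv=\Big\langle\frac1{s-z}\Big\rangle,\qquad p=m'=\Big\langle\frac1{(s-z)^2}\Big\rangle,\qquad
a=\frac vy=\Big\langle\frac1{|s-z|^2}\Big\rangle,\qquad\tau=\frac1a.
\]
Here primes are derivatives in $z$, and $\nabla$ will denote the gradient in $(x,y)$. We have $|p|\le a\le y^{-2}$ and $|m|\le 1/y$, hence $v^2\le a$. Set also
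\begin{equation}\label{eq:hk}
h=a-p=\Big\langle\frac{-2iy}{(s-z)^2(s-\bar z)}\Big\rangle,\qquad
k=ym''-ih=\Big\langle\frac{4iy^2}{(s-z)^3(s-\bar z)}\Big\rangle.
\end{equation}
Since $u$ is a positive measure,
\begin{equation}\label{eq:pick}
\re h=2y^2\big\langle|s-z|^{-4}\big\rangle>0,\qquad|k|\le2\re h,\qquad y|m''|\le3|h|\le6a.
\end{equation}
In particular $|\nabla a|+|\nabla p|\le Ca/y$.

\smallskip\noindent$\bullet$ Let $N(t)=\sup_z y^{1/2}|p(t,z)|$, which is a lower semicontinuous function of $t$. The Hardy--Littlewood characterization of H\"older functions reads
\begin{equation}\label{eq:HL}
\|u(t,\cdot)\|_{C^{1/2}}\asymp N(t),\qquad\|H[u](t,\cdot)\|_{C^{1/2}}\le CN(t).
\end{equation}
Indeed, if $N(t)<\infty$, integrating $p$ on vertical and horizontal segments shows that $m$ is $C^{1/2}$ up to the real axis, where it equals $-H[u]+iu$. For the converse, write $p=\frac1\pi\int(u(s)-u(x))(s-z)^{-2}ds$.

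\smallskip\noindent$\bullet$ Where $p\ne0$ we define
\[
q=\frac1p-\frac1a=\frac h{ap},\qquad r=iq-\frac{v\,m''}{p^3},\qquad G=\frac{iq}{2v},\qquad
\rho=a|q|=\Big|\frac ap-1\Big|=2av|G|.
\]
We put $\rho=+\infty$ where $p=0$. By \eqref{eq:pick}, $q$ and $G$ never vanish. Most estimates take place in the region
\[
\cT=\big\{(t,z):\ 1\le t\le4,\ \ a\ge1,\ \ 1/200\le\rho\le200\big\}.
\]
On $\cT$ we have $|p|\ge a/201$, $|q|\asymp\tau$ and $|G|\asymp1/(av)$.

\subsection{A priori estimates}\label{sec:apriori}
From now on and up to the end of the proof of Proposition \ref{prop:unit}, $u$ is a solution with $u_0\in\mathcal P_2(\R)$, the drift satisfies \eqref{eq:drift} with
\[
L\le10^{-4},\qquad\text{and we write}\qquad\cM=\Big(1+\int s^2\,u_0(ds)\Big)^{1/2}.
\]
The restriction on $L$ will be removed by scaling. We differentiate along the vector field
\[
D=\partial_t+(b(t,x)-\xi)\,\partial_x-v\,\partial_y,
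\]
whose integral curves are called characteristics.

\begin{lemma}\label{lem:evol}
The functions $m,p,m''$ are locally Lipschitz in $(t,z)$. On smooth functions of $(y,m,p,m'')$ we have, for almost every $t$ and all $z$, a decomposition $D=D_0+\cR$ into two derivations such that $\cR y=0$,
\begin{equation}\label{eq:D0}
D_0y=-ay,\qquad D_0p=p^2,\qquad D_0a=a^2,\qquad D_0m=D_0q=D_0r=0,
\end{equation}
and
\begin{equation}\label{eq:R}
\begin{gathered}
|\cR v|\le2Lv,\qquad|\cR a|\le2La,\qquad|\cR p|\le2La,\\
|\cR\re h|\le4L\re h,\qquad|\cR k|\le8L\re h,\qquad|\cR h|\le6L\sqrt{a\re h}.
\end{gathered}
\end{equation}
Moreover $Dm$ is locally Lipschitz in $z$, with $|\nabla Dm|\le CLa$.
\end{lemma}

\begin{proof}
Taking $\varphi=1/(s-z)$ in \eqref{eq:weak} gives $\partial_tm=mm'-\langle b(t,s)(s-z)^{-2}\rangle$. The right-hand side is locally bounded and holomorphic in $z$. This gives the Lipschitz regularity, and shows that the equation and its $z$-derivatives hold outside a null set of times that does not depend on $z$.

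At a fixed point $(t,z)$, let $\cR$ be the derivative at $\varepsilon=0$ when $u(t)$ is replaced by its image under $s\mapsto s+\varepsilon(b(t,s)-b(t,x))$. Thus
\[
\cR\langle F\rangle=\big\langle(b(t,s)-b(t,x))\,\partial_sF\big\rangle.
\]
The equation and its first two derivatives become
\[
Dm=\cR m,\qquad Dp=p^2+\cR p,\qquad Dm''=3pm''+\cR m''.
\]
Together with $Dy=-v$, this gives \eqref{eq:D0} for $D_0=D-\cR$. The bounds \eqref{eq:R} follow from $|b(t,s)-b(t,x)|\le L|s-z|$ and the kernels in \eqref{eq:hk} and \eqref{eq:pick}. For the last one we use $|\cR h|\le6Ly\langle|s-z|^{-3}\rangle$ and the Cauchy--Schwarz inequality. The bound on $\nabla Dm$ follows by differentiating $Dm=-\langle(b(t,s)-b(t,x))(s-z)^{-2}\rangle$.
\end{proof}

The spatial part of $D$ is locally Lipschitz in $z$. Backward in time $y$ increases, and $|m|\le1/y$. Hence the characteristic through any $(t,z)$ is defined on all of $[0,t]$. We write $z_0=x_0+iy_0$ for its position at time $0$.

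\begin{lemma}\label{lem:char}
Let $1\le t\le4$ and $a(t,z)\ge1$. Then $a(0,z_0)\le2$, $y_0\le C$, and along the characteristic, on $[0,t]$,
\begin{equation}\label{eq:char}
-\tfrac32\le D\tau\le-\tfrac12,\qquad\tau\le7,\qquad v\asymp y_0.
\end{equation}
If $(t,z)\in\cT$, then also $|p|\asymp a$ along the characteristic. On each time slice of $\cT$, the change of variables $z\mapsto z_0$ satisfies $|p|^2\,dx\,dy\le C\,dx_0\,dy_0$.
\end{lemma}

\begin{proof}
We have $|D\tau+1|\le2L\tau$ and $\tau(t,z)\le1$. A continuity argument gives the first two bounds in \eqref{eq:char}, and therefore $1/2\le\tau(0,z_0)\le7$. Since $|Dv|\le2Lv$, we get $v\asymp v(0,z_0)\asymp y_0$. The inequality $v^2\le a$ at time $0$ bounds $y_0$.

The ratio $w=|p|/a\le1$ satisfies $Dw\le w(\re p-a)+4L\le4L$. If $(t,z)\in\cT$, then at earlier times $w\ge1/201-16L\ge1/402$. The flow is locally bi-Lipschitz, and its Jacobian $\mathcal J$ satisfies $D\log\mathcal J=\partial_xb-2\re p$ almost everywhere. On the other hand $|D\log|p|^2-2\re p|\le4L/w$. Hence $|p|^2\mathcal J\le C|p(0,z_0)|^2\le C$.
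\end{proof}

The next lemma is where the past of the solution is used. At a fixed time, \eqref{eq:pick} gives \eqref{eq:key} only with an error of order $\tau$, which is as large as the other terms. For $j\in\Z$ let $M_j=u_0([j-3,j+4])$.

\begin{lemma}\label{lem:pointwise}
At every point $(t,z)\in\cT$,
\begin{equation}\label{eq:key}
|r|\le2\re q+C\tau^{3/2}.
\end{equation}
Moreover, if $x_0\in[j,j+1)$, then
\begin{equation}\label{eq:lower}
\frac1\pi\int_{[j-3,j+4]}\frac{u_0(ds)}{|s-z_0|^2}\ge\frac1{14}\qquad\text{and}\qquad\tau(t,z)\ge\frac{c\,y_0^2}{M_j}.
\end{equation}
\end{lemma}

\begin{proof}
We work along the characteristic, where $|p|\asymp a$, $|h|\asymp a^2|q|$ and $|h|\le2a$. The definitions give
\[
q=\frac h{a^2}+\frac{h^2}{a^2p},\qquad r=-\frac{ak}{p^3}-\frac{i(a+p)h^2}{ap^3}.
\]
Since $|k|\le2\re h$ and $a/|p|^3\le a^{-2}(1+C|h|/a)$, we deduce
\begin{equation}\label{eq:static}
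|r|-2\re q\le Ca|q|^2.
\end{equation}
Now apply $\cR$ to the same two formulas. By \eqref{eq:R} we have $|h|\,|\cR h|\le Ca|h|$. As $D_0q=D_0r=0$, we obtain
\begin{equation}\label{eq:transport}
|Dq|\le C\sqrt{|q|/a},\qquad|D\re q|+|Dr|\le C|q|.
\end{equation}

Write $\bar\tau=\tau(t,z)\le1$ and $t_1=t-\bar\tau^{1/2}\ge0$. By \eqref{eq:char}, $1/a\le3\bar\tau^{1/2}$ on $[t_1,t]$, and $a\le2\bar\tau^{-1/2}$ at time $t_1$. The first bound in \eqref{eq:transport} shows that $|q|^{1/2}$ varies by at most $C\bar\tau^{3/4}$ on $[t_1,t]$. Hence $|q|\le C\bar\tau$ on this interval. At time $t_1$, the right-hand side of \eqref{eq:static} is then at most $C\bar\tau^{3/2}$. By the second bound in \eqref{eq:transport}, the left-hand side varies by at most $C\bar\tau^{3/2}$ on $[t_1,t]$. This proves \eqref{eq:key}.

Next we show that
\begin{equation}\label{eq:reh}
\re h(0,z_0)\le C\bar\tau.
\end{equation}
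Since $\re h(0,z_0)\le4$, we may assume that $\bar\tau$ is smaller than a universal constant. Let $X=a^2/\re h-2a$. We have
\[
D_0\re h=a^2-\re(p^2)\ge a^2-(\re p)^2=(2a-\re h)\re h,
\]
so that $D_0X\le-a^2$. With \eqref{eq:R} and $a\ge1/7$ this gives $DX\le8LX+20La-a^2\le8LX$. Therefore $X(t_1)\le C/\re h(0,z_0)$. On the other hand, at time $t_1$,
\[
X\ge\frac{a^2}{|h|}-2a\ge\frac c{\bar\tau}-\frac4{\bar\tau^{1/2}}\ge\frac c{2\bar\tau}.
\]
This proves \eqref{eq:reh}.

Finally, $a(0,z_0)\ge1/7$, and the complement of $[j-3,j+4]$ contributes at most $1/(9\pi)<1/14$ to $a(0,z_0)$. This is the first part of \eqref{eq:lower}. By the Cauchy--Schwarz inequality it implies $\int|s-z_0|^{-4}u_0(ds)\ge c/M_j$. The second part now follows from \eqref{eq:pick} and \eqref{eq:reh}.
\end{proof}

All the error terms below are controlled by one integral.

\begin{lemma}\label{lem:error}
We have $\displaystyle\ \mathcal E:=\int_{\cT}|G|^{-2/3}a^{3/2}\,\frac{dx\,dy\,dt}y\le C\cM$.
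\end{lemma}

\begin{proof}
On $\cT$ the integrand is comparable to $v^{-1/3}\tau^{-7/6}|p|^2$. We pass to the variable $z_0$ using Lemma \ref{lem:char}. Fix $z_0$ with $x_0\in[j,j+1)$. By \eqref{eq:char} and \eqref{eq:lower}, the integral of $\tau^{-7/6}$ over the times at which the characteristic lies in $\cT$ is at most $C(M_j/y_0^2)^{1/6}$.

For fixed $y_0$, Chebyshev's inequality shows that the points $x_0\in[j,j+1)$ satisfying the first part of \eqref{eq:lower} form a set of measure at most $\min(1,14M_j/y_0)$. Hence
\[
\mathcal E\le C\sum_jM_j^{1/6}\int_0^\infty\min\Big(1,\frac{14M_j}{y_0}\Big)\,y_0^{-2/3}\,dy_0\le C\sum_jM_j^{1/2}.
\]
The last sum is at most $C\big(\sum_j(1+j^2)M_j\big)^{1/2}\le C\cM$.
\end{proof}

We now come to the differential inequality. By \eqref{eq:key}, $\im G=\re q/(2v)\ge-C\tau^{1/2}|G|$ on $\cT$. Let $A\geq1$ be a large universal constant, and consider the open set
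\[
\Omega=\{1<t<4,\ \ a>A,\ \ 1/200<\rho<200\}\subset\cT.
\]
On $\Omega$ we have $\im G\ge-|G|/2$. For $\delta>0$, the function $\Gamma=G+i\delta$ thus satisfies $|\Gamma|\ge(|G|+\delta)/2$ and avoids the negative imaginary axis. We can therefore define, on each time slice of $\Omega$,
\[
P=|\Gamma|^{-2/3},\qquad\phi=\arg\Gamma\in\Big(-\frac\pi2,\frac{3\pi}2\Big),\qquad\omega=P\,d\xi-\frac23\,vP\,d\phi.
\]
Here $d$ acts on $(x,y)$ only. We identify a two-form with its density with respect to $dx\wedge dy$.

\begin{lemma}\label{lem:form}
If $A$ is large enough, then on $\Omega$, for every $\delta>0$,
\begin{equation}\label{eq:form}
d\omega\le-c\,\delta\,|\Gamma|^{-8/3}\,a\,|\nabla G|+C\,\frac{Pa^{1/2}}y,\qquad\qquad dv\wedge\omega\le0.
\end{equation}
\end{lemma}

\begin{proof}
Since $p\ne0$, we can use $m=\xi+iv$ as a local conformal coordinate, with $d\xi\wedge dv=|p|^2dx\wedge dy$. Let $\partial=\frac12(\partial_\xi-i\partial_v)$ and $\bar\partial=\frac12(\partial_\xi+i\partial_v)$. From $\tau=y/v$ we get $\partial\tau=-G$. Hence $\bar\partial q=\bar G$ and $\partial q=G-m''/p^3$, and then
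\[
g:=\bar\partial G=\frac{\im G}v=\frac{\re q}{2v^2}\in\R,\qquad\partial G=\frac{ir}{2v^2}.
\]
So \eqref{eq:key} says that
\begin{equation}\label{eq:beltrami}
|\partial G|\le2g+\eta,\qquad\text{where }\eta=C\tau^{1/2}|G|/v.
\end{equation}
In particular $g\ge-\eta/2$ and $|\partial G|+|g|\le3g+2\eta$. Since $|g|\le|G|/v$, we also have $|\partial G|^2-4g^2\le C\tau^{1/2}|G|^2/v^2$.

Write $\log\Gamma=\ell+i\phi$, so that $dP=-\frac23P\,d\ell$. Then
\[
d\omega=\Big[\frac23P\,(\partial_v\ell+\partial_\xi\phi)+\frac49\,vP\,(\partial_\xi\ell\,\partial_v\phi-\partial_v\ell\,\partial_\xi\phi)\Big]\,d\xi\wedge dv.
\]
As $\im\Gamma=vg+\delta$, the first parenthesis equals $2\im(g/\Gamma)=-2g(vg+\delta)/|\Gamma|^2$. The second is the Jacobian of $\log\Gamma$, namely $(|\partial G|^2-g^2)/|\Gamma|^2$. We arrive at the identity
\begin{equation}\label{eq:identity}
d\omega=|\Gamma|^{-8/3}\Big[-\frac43\,\delta g+\frac49\,v\,\big(|\partial G|^2-4g^2\big)\Big]\,d\xi\wedge dv.
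\end{equation}
The exponent $2/3$ is the one for which the last parenthesis matches \eqref{eq:beltrami}. The consequences of \eqref{eq:beltrami} listed above give
\[
d\omega\le\Big[-\frac49\,\delta\,|\Gamma|^{-8/3}\big(|\partial G|+|\bar\partial G|\big)+C\,\frac{\tau^{1/2}P}v\Big]\,|p|^2.
\]
This is the first inequality in \eqref{eq:form}, because $|\nabla G|\asymp|p|(|\partial G|+|\bar\partial G|)$ and $|p|\asymp a$.

Next, $dv\wedge\omega=-P\,(1-\frac23v\,\partial_\xi\phi)\,d\xi\wedge dv$. Put $\theta=vg/|\Gamma|$, so that $\theta\ge-C\tau^{1/2}$. Then
\[
v\,\partial_\xi\phi=v\im\frac{\partial G+g}\Gamma\le2\theta-\theta^2-\frac{\theta\delta}{|\Gamma|}+C\tau^{1/2}\le1+C\tau^{1/2}.
\]
The right-hand side is at most $3/2$ when $A$ is large.
\end{proof}

\begin{proposition}\label{prop:integral}
There is a universal $\delta_0>0$ such that, for $0<\delta\le\delta_0$,
\[
\int_{\cT_\delta}\frac{|\nabla G|}{|G|}\,\frac{dx\,dy\,dt}y\le C\cM\,\delta^{5/3},\qquad
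\cT_\delta=\Big\{\frac32\le t\le\frac72,\ \ \frac1{100}\le\rho\le100,\ \ |G|\le\delta\Big\}.
\]
\end{proposition}

\begin{proof}
$\bullet$ \emph{Cut-off functions.} Let $\chi=\chi_0(\rho)$, where $\chi_0$ is smooth and nondecreasing, $\chi_0'\ge1$ on $[1/100,100]$, and $\chi_0'$ is supported in $[1/150,150]$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\varepsilon>0$ set
\[
\Phi=\psi(t)\,\tilde\chi(\rho)\,\zeta(a-A)\,\zeta(v/\varepsilon).
\]
Here $\psi\in C_c^\infty(1,4)$ equals $1$ on $[3/2,7/2]$, $\tilde\chi\in C_c^\infty(1/200,200)$ equals $1$ near $[1/150,150]$, and both take values in $[0,1]$.

The function $\Phi$ has compact support in $\Omega$. Indeed, on its support $v\ge\varepsilon$, so $\tau\ge c\varepsilon^2$ by \eqref{eq:char} and \eqref{eq:lower}, and hence $y=v\tau\ge c\varepsilon^3$. Moreover the family $(u(t))_{t\le4}$ is tight, so $v\to0$ uniformly in $t$ as $|z|\to\infty$ with $y\ge c\varepsilon^3$.

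On $\Omega$ we have $|\nabla F|\le C|F|/y$ for $F=a,v,q,G$. By Lemma \ref{lem:evol}, we also have $|DF|\le C|F|$ for $F=v,q,G$, as well as $|Da|\le Ca^2$ and $|D\rho-a\rho|\le C$. If $A$ is large, it follows that
\begin{equation}\label{eq:Dchi}
0\le D\chi\le Ca,\qquad\text{and}\qquad D\chi\ge ca\ \text{ where }1/100\le\rho\le100.
\end{equation}
Every term below contains a derivative of $\chi$, so we only need bounds where $1/150\le\rho\le150$. There $\tilde\chi$ is constant and, uniformly in $\varepsilon$ and $\delta$,
\begin{equation}\label{eq:cutbounds}
|D\Phi|+|D\phi|+\frac{|DP|}P\le C,\qquad|\nabla\Phi|+|\nabla\chi|+|\nabla\phi|+\frac{|\nabla P|}P\le\frac Cy,\qquad|\nabla\xi|\le a.
\end{equation}

$\bullet$ \emph{Integration by parts.} Write $\{f_1,f_2\}=\partial_xf_1\,\partial_yf_2-\partial_yf_1\,\partial_xf_2$. The Jacobian determinant of three functions of $(t,x,y)$ equals
\[
Df_1\,\{f_2,f_3\}+Df_2\,\{f_3,f_1\}+Df_3\,\{f_1,f_2\}.
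\]
Its integral over $\Omega$ vanishes if the three functions are locally Lipschitz and $f_2$ has compact support. Apply this to $(\chi,\Phi P,\xi)$ and to $(\chi,-\frac23\Phi vP,\phi)$, and add the results. We get
\begin{multline*}
-\int_\Omega D\chi\;d(\Phi\omega)=\int_\Omega\Big(D(\Phi P)\{\xi,\chi\}-\frac23D(\Phi vP)\{\phi,\chi\}-\frac23D\phi\,\{\chi,\Phi vP\}\Big)\\
+\int_\Omega D\xi\,\{\chi,\Phi P\}.
\end{multline*}
By \eqref{eq:cutbounds} and $v=ay$, the first integrand on the right is bounded by $CPa/y$. An integration by parts at fixed time turns the last integral into $\int_\Omega\Phi P\,\{D\xi,\chi\}$. By the last statement of Lemma \ref{lem:evol}, this integrand is also bounded by $CPa/y$. Since $P\le C|G|^{-2/3}$ and $a\ge1$, we conclude that
\begin{equation}\label{eq:stokes}
-\int_\Omega D\chi\;d(\Phi\omega)\le C\mathcal E.
\end{equation}

$\bullet$ \emph{Conclusion.} Expand $d(\Phi\omega)=\Phi\,d\omega+d\Phi\wedge\omega$. The derivative of $\zeta(v/\varepsilon)$ gives a nonpositive term, by the second inequality in \eqref{eq:form}. The derivative of $\zeta(a-A)$ gives a term supported in $\{a\le A+2\}$ and bounded by $CP/y$. Hence, where $D\chi\neq0$,
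\[
-d(\Phi\omega)\ge c\,\Phi\,\delta\,|\Gamma|^{-8/3}a\,|\nabla G|-CPa^{1/2}/y.
\]
Combining this with \eqref{eq:Dchi}, \eqref{eq:stokes} and Lemma \ref{lem:error}, and using $|\Gamma|\le2\delta$ on $\cT_\delta$, we find
\[
\delta^{-5/3}\int_{\cT_\delta\cap\Omega}\Phi\,a^2\,|\nabla G|\le C\cM.
\]
On $\cT_\delta$ we have $a^{3/2}\ge av\ge1/(200\delta)$. If $\delta_0$ is small, then $a\ge A+2$ there. Thus $\cT_\delta\subset\Omega$, and $\Phi$ increases to $1$ on $\cT_\delta$ as $\varepsilon\to0$. It remains to observe that $a^2=\rho/(2y|G|)$.
\end{proof}

\subsection{The weak type estimate}
We now show that the integral of Proposition \ref{prop:integral} detects the times at which $N(t)$ is large. For $\Lambda>0$ consider the open set
\[
E_\Lambda=\big\{t\in(3/2,7/2):\ \text{there is }z\text{ such that }1/12<\rho<4\text{ and }av>\Lambda\text{ at }(t,z)\big\}.
\]

\begin{lemma}\label{lem:rays}
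For $\Lambda\ge16/\delta_0$ we have $\leb(E_\Lambda)\le C\cM\Lambda^{-5/3}$.
\end{lemma}

\begin{proof}
Let $\delta=16/\Lambda$. By Proposition \ref{prop:integral}, it is enough to prove that for each $t\in E_\Lambda$,
\begin{equation}\label{eq:slice}
\int_{\{z:\,(t,z)\in\cT_\delta\}}\frac{|\nabla G|}{|G|}\,\frac{dx\,dy}y\ge c.
\end{equation}
Let $z_1=x_1+iy_1$ be as in the definition of $E_\Lambda$. We have $|\nabla(p/a)|+|\nabla\log(av)|\le C/y$. So there is a universal $\kappa_0\in(0,1]$ such that $1/24\le\rho\le8$ and $av\ge\Lambda/2$ at the points $z_1+\kappa y_1$, for all real $\kappa$ with $|\kappa|\le\kappa_0$.

Fix such a $\kappa$, and let $G_*\le8/\Lambda$ be the value of $|G|$ at $z_1+\kappa y_1$. Move up the half-line $\{x=x_1+\kappa y,\ y\ge y_1\}$ as long as $p\ne0$ and $G_*/2<|G|<2G_*$. On this segment, $Y=2G_*av$ satisfies $Y/2\le\rho\le2Y$. Since $av=v^2/y$,
\[
y\,\frac d{dy}\log Y=\frac{2(\re p+\kappa\im p)}a-1.
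\]
If $Y\le1/48$, then $|p/a-1|\le\rho\le1/24$, and the right-hand side is positive. If $Y\ge16$, then $\rho\ge8$, so $|p|\le a/7$, and the right-hand side is negative. As $Y$ starts in $[1/24,8]$, it stays in $[1/48,16]$. Consequently $1/96\le\rho\le32$, and the segment lies in $\cT_\delta$.

The segment is bounded, because $av\le y^{-3}$. At its upper end $p\ne0$, because $\rho\le32$. Hence $|G|$ equals $G_*/2$ or $2G_*$ there, and $\int|\nabla G|/|G|\,dy\ge c$ along the segment. Integrating in $\kappa$, with $dx\,dy=y\,d\kappa\,dy$, gives \eqref{eq:slice}.
\end{proof}

\begin{proposition}\label{prop:unit}
For every $\lambda>0$ we have $\leb\{t\in[2,3]:N(t)>\lambda\}\le C\cM\lambda^{-10/3}$.
\end{proposition}

\begin{proof}
Since $\cM\ge1$, we may assume that $\lambda$ is larger than a universal constant. Let $t\in[2,3]$, and let $z$ be such that $y^{1/2}|p|>\lambda$. This quantity tends to $0$ as $y\to\infty$. We may therefore assume that $z$ maximizes it on the vertical half-line above $z$. Then $y|m''|\ge|p|/2$, and \eqref{eq:pick} gives $\rho(t,z)=|h|/|p|\ge1/6$. Also $a^{3/2}\ge av\ge y|p|^2>\lambda^2$, so Lemma \ref{lem:char} applies to the characteristic through $(t,z)$.

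Let $t_1\in[0,t]$ be the smallest time such that $\rho>3$ on $(t_1,t]$ along this characteristic; thus $t_1=t$ if $\rho(t,z)\le3$. At times $t'\in(t_1,t)$ we have $|p|\le a/2$. By Lemma \ref{lem:evol} and \eqref{eq:char},
\[
D\big(y^{1/2}|p|\big)\le y^{1/2}|p|\Big(\re p-\frac a2\Big)+2Ly^{1/2}a\le2L(av)^{1/2}\le\frac C{\sqrt{t-t'}}.
\]
At time $t_1$ we therefore have $av\ge y|p|^2\ge(\lambda-C)^2\ge\lambda^2/4$. Let $\tau_1$ be the value of $\tau$ at that time. Since $v\le C$, we get $\tau_1\le C\lambda^{-2}$, and \eqref{eq:char} gives $t-t_1\le2\tau_1$. In particular $t_1>7/4$, and so $1/6\le\rho\le3$ at time $t_1$.

Before time $t_1$ we have $|D(p/a)|+|D\log(av)|\le Ca\le C/\tau_1$. Hence there is a universal $c_1>0$ such that $[t_1-c_1\tau_1,t_1]\subset E_{\lambda^2/8}$. The set $E_{\lambda^2/8}$ thus fills a proportion at least $c_1/(2+c_1)$ of the interval $[t_1-c_1\tau_1,t]$. The weak $(1,1)$ inequality for the Hardy--Littlewood maximal function, applied to the indicator of $E_{\lambda^2/8}$, yields
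\[
\leb\{t\in[2,3]:N(t)>\lambda\}\le C\leb(E_{\lambda^2/8}).
\]
Lemma \ref{lem:rays} concludes the proof.
\end{proof}

We now drop the restriction on $L$ and state the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:drift}, and let $u$ be a solution of \eqref{eq:dyson} with $u_0\in\mathcal P_2(\R)$. For all $0<t_0<T$ there is a constant $K$, depending only on $t_0,T,B,L$ and the second moment of $u_0$, such that
\[
\leb\big\{t\in[t_0,T]:\ \|u(t,\cdot)\|_{C^{1/2}}+\|H[u](t,\cdot)\|_{C^{1/2}}>\lambda\big\}\le K\lambda^{-10/3}\qquad\text{for all }\lambda>0.
\]
\end{theorem}

\begin{proof}
Fix $0<\ell\le t_0/2$ with $\ell L\le10^{-4}$. For $t_1\ge0$, the rescaled curve $\ell^{1/2}u(t_1+\ell t,\ell^{1/2}x)$ is a solution with drift $\ell^{1/2}b(t_1+\ell t,\ell^{1/2}x)$, whose Lipschitz constant is at most $\ell L$. The rescaling multiplies $C^{1/2}$ seminorms by $\ell^{3/4}$. Proposition \ref{prop:unit}, \eqref{eq:HL} and the bound on second moments give the estimate on $[t_1+2\ell,t_1+3\ell]$. Finitely many such intervals cover $[t_0,T]$.
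\end{proof}

Integrating in $\lambda$, we obtain the following statement.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem \ref{thm:main}, $u(t,\cdot)$ and $H[u](t,\cdot)$ are $C^{1/2}$ for almost every $t>0$, and
\[
\int_{t_0}^T\|u(t,\cdot)\|_{C^{1/2}}^\gamma\,dt<+\infty\qquad\text{for all }0<\gamma<\frac{10}3\text{ and }0<t_0<T.
\]
\end{corollary}

\begin{remark}
A probability density $f$ satisfies $\|f\|_\infty\le C\|f\|_{C^{1/2}}^{2/3}$, and hence $\|f\|_{C^{1/3}}\le C\|f\|_{C^{1/2}}^{8/9}$. So Corollary \ref{cor:main} contains \eqref{eq:pesce}. Since \eqref{eq:drift} allows linear growth, it also covers the Ornstein--Uhlenbeck drift $b(x)=-x$.
\end{remark}

\section{Optimality of the exponents}\label{sec:sharp}
In this section $b=0$, so a solution exists for every $u_0$ and is given by free convolution \cite{Biane}. For a finite positive measure $\mu$, let $m_0,p_0,a_0$ be the functions $m,p,a$ built from $\mu$, and put
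\begin{equation}\label{eq:Nmu}
N_\mu(t)^2=\sup\Big\{y_0\,(1-ta_0(z_0))\,\frac{|p_0(z_0)|^2}{|1-tp_0(z_0)|^2}:\ y_0>0,\ ta_0(z_0)<1\Big\}.
\end{equation}
If $\mu=u_0$ is a probability measure, then by \eqref{eq:D0} the characteristics are $z=z_0-tm_0(z_0)$, and $p=p_0/(1-tp_0)$ along them. Hence $N_\mu=N$. By \eqref{eq:Nmu} and Fatou's lemma, $\mu\mapsto\int_1^2N_\mu^\gamma\,dt$ is lower semicontinuous for the total variation distance.

We call a measure \emph{atomic} if it is a finite, possibly empty, sum of positive point masses. For such a measure let
\[
f_\mu(x)=\frac1\pi\int\frac{\mu(ds)}{(s-x)^2}.
\]
We claim that, if $x$ is not an atom, then
\begin{equation}\label{eq:slope}
f_\mu(x)=\frac1t\ \text{ and }\ f_\mu'(x)\ne0\qquad\Longrightarrow\qquad N_\mu(t)^2\ge\frac1{2t^3|f'_\mu(x)|}.
\end{equation}
To see this, take $z_0=x+\varepsilon(i-\operatorname{sign}f_\mu'(x))$ in \eqref{eq:Nmu} and let $\varepsilon\to0^+$. We have $1-ta_0\sim t|f_\mu'(x)|\varepsilon$, $|1-tp_0|\sim\sqrt2\,t|f'_\mu(x)|\varepsilon$ and $p_0\to1/t$, which gives \eqref{eq:slope}.

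Our aim is therefore to add small atoms so that $f_\mu$ takes many of its values with a small slope. If $F$ is $C^1$ on an open set $U$, except at finitely many points which we disregard, let
\[
S(F,U)=\{F(x):\ x\in U,\ 0<|F'(x)|<1\}.
\]
This set is open. By the intermediate value theorem, each of its compact subsets is still contained in $S(F+f,U)$ when $f$ is small enough in $C^1(U)$.

For $A>0$, let $\Pi(A)$ be the largest $\theta\in[0,1]$ with the following property. For every bounded open interval $J$, every $F\in C^1(J)$ with $0<|F'|<A$, every nonnegative $\varphi\in L^1(\R)$ and every $\varepsilon>0$, there is an atomic measure $\sigma$ on $J$, of mass at most $\varepsilon$, such that
\[
\int_{S(F+f_\sigma,J)}\varphi\ \ge\ \theta\int_{F(J)}\varphi-\varepsilon.
\]
The function $\Pi$ is nonincreasing and equals $1$ on $(0,1]$. The first lemma says that different branches of $F$ behave like independent trials.

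\begin{lemma}\label{lem:indep}
Let $J_1,\dots,J_n$ be bounded open intervals with disjoint closures, and let $U$ be their union. Let $F$ be $C^1$ on each $\overline{J_j}$, with $0<|F'|<A_j$ there. For every nonnegative $\varphi\in L^1(\R)$ and every $\varepsilon>0$, there is an atomic measure $\sigma$ on $U$, of mass at most $\varepsilon$, such that
\[
\int_{S(F+f_\sigma,U)}\varphi\ \ge\ \int_\R\varphi\,\Big[1-\prod_{j=1}^n\big(1-\Pi(A_j)\mathbf 1_{F(J_j)}\big)\Big]-\varepsilon.
\]
\end{lemma}

\begin{proof}
We argue by induction, the case $n=1$ being the definition of $\Pi$. Let $Q$ be the product of the factors with $j\ge2$. Apply the definition on $J_1$ with the weight $\varphi Q$. We obtain $F_1=F+f_{\sigma_1}$ and a compact set $E\subset S(F_1,J_1)$ with
\[
\int_E\varphi Q\ge\Pi(A_1)\int_{F(J_1)}\varphi Q-\varepsilon.
\]
We take the mass of $\sigma_1$ so small that $F_1$ satisfies the assumptions on $J_2,\dots,J_n$, and that the product $Q_1$ defined with $F_1$ in place of $F$ satisfies $\int\varphi|Q_1-Q|\le\varepsilon$.

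Now apply the induction hypothesis to $F_1$ on $J_2,\dots,J_n$, with the weight $\varphi\mathbf 1_{\R\setminus E}$. Choose the resulting measure $\sigma_2$ with mass so small that $E\subset S(F_1+f_{\sigma_2},J_1)$. For $\sigma=\sigma_1+\sigma_2$ we get
\[
\int_{S(F+f_\sigma,U)}\varphi\ge\int_E\varphi+\int_{\R\setminus E}\varphi\,(1-Q)-2\varepsilon=\int_\R\varphi\,(1-Q)+\int_E\varphi Q-2\varepsilon.
\]
As $\varepsilon$ is arbitrary, the result follows.
\end{proof}

Next we insert a periodic row of atoms. For $R>0$ let
\[
W_R(x)=x+\frac12\sum_{l\in\Z}\frac1{(x-lR)^2}.
\]

\begin{lemma}\label{lem:renewal}
Let $I_1,\dots,I_n$ be open intervals whose closures are disjoint and contained in $(-R/2,R/2)\setminus\{0\}$. Assume that $0<|W_R'|<A_j$ on $\overline{I_j}$ and that $w_j:=\leb(W_R(I_j))/R<1$. Then, for all $A>0$,
\[
\Pi(A)\ge\Big(1-\max_j\Pi(AA_j)\Big)^{n-1}\sum_{j=1}^nw_j\,\Pi(AA_j),
\]
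where the first factor is $1$ if $n=1$.
\end{lemma}

\begin{proof}
Let $F,J,\varphi$ be as in the definition of $\Pi(A)$. By reflection we may assume that $F'>0$. Take compact intervals $J''\subset J'\subset J$, with $J''$ in the interior of $J'$. For small $d>0$, place an atom of mass $\frac\pi2d^3F'(x_l)$ at each point $x_l=lRd\in J'$. The resulting measure $\sigma_d$ has mass $O(d^2)$. Let $F_d=F+f_{\sigma_d}$. Since $F'$ is positive and uniformly continuous on $J'$,
\[
\frac{F_d(x_l+d\,\cdot)-F(x_l)}{d\,F'(x_l)}\longrightarrow W_R\quad\text{in }C^1(\overline{I_j}),\qquad\frac{F(x_{l+1})-F(x_l)}{d\,F'(x_l)}\longrightarrow R
\]
as $d\to0$, uniformly over $x_l\in J''$.

Consider the intervals $J_{j,l}=x_l+dI_j$ with $x_l\in J''$. For small $d$ we have $0<|F_d'|<AA_j$ on $\overline{J_{j,l}}$. Since $w_j<1$, the images $F_d(J_{j,l})$ are pairwise disjoint for fixed $j$. The indicator of their union $V_j$ converges weakly-$*$ in $L^\infty$ to $w_j\mathbf 1_{F(J'')}$.

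Apply Lemma \ref{lem:indep} to $F_d$ and all the intervals $J_{j,l}$. The bracket in that lemma is
\[
1-\prod_{j=1}^n\big(1-\Pi(AA_j)\mathbf 1_{V_j}\big)\ge\Big(1-\max_j\Pi(AA_j)\Big)^{n-1}\sum_{j=1}^n\Pi(AA_j)\mathbf 1_{V_j},
\]
because in $n$ independent trials the probability of at least one success is at least that of exactly one. To conclude, take $J''$ close to $J$ and then $d$ small.
\end{proof}

\begin{proposition}\label{prop:Pi}
For every $\beta\in(5/3,2)$ there is $c_\beta>0$ such that $\Pi(A)\ge c_\beta A^{-\beta}$ for all $A\ge1$.
\end{proposition}

\begin{proof}
$\bullet$ We first check that $\Pi(A)>0$ for every $A$. On $(0,R/2)$ the function $W_R'$ increases from $-\infty$ to $1$. It is enough to apply Lemma \ref{lem:renewal} with $n=1$, $A_1=1/A$ and a short interval $I_1$ close to the zero of $W_R'$.

$\bullet$ The function $X(x)=|1-x^{-3}|^{-2/3}$ is the derivative of the real cube root $(x^3-1)^{1/3}$. Hence
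\[
\int_\R(X-1)\,dx=0.
\]
Let $\kappa=\frac32(\beta-1)>1$. Since $X^\kappa-1>\kappa(X-1)$ unless $X=1$, we get $\int_\R(|1-x^{-3}|^{1-\beta}-1)\,dx>0$. As $R\to\infty$, $W_R'$ converges pointwise to $1-x^{-3}$. On $[-R/2,R/2]$ we have $|W_R'-1|\le C|x|^{-3}$, and so $|W_R'|^{1-\beta}-1\ge-C\min(1,|x|^{-3})$. By Fatou's lemma, we can fix $R$ such that
\[
\frac1R\int_{-R/2}^{R/2}|W_R'|^{1-\beta}\,dx>1.
\]
Recall that $w_j=\frac1R\int_{I_j}|W_R'|$. Approximating the last integral from below, we find short intervals $I_j$ and numbers $A_j$ as in Lemma \ref{lem:renewal} for which the first of the inequalities
\begin{equation}\label{eq:sums}
\sum_jw_jA_j^{-\beta}>1,\qquad\sum_jw_jA_j^{-1}\le1
\end{equation}
holds. The second holds because $w_j\le A_j\leb(I_j)/R$.

$\bullet$ If $\Pi$ does not tend to $0$ at infinity, there is nothing to prove. Otherwise, choose $\theta<1$ such that $\Theta:=\theta\sum_jw_jA_j^{-\beta}>1$. By Lemma \ref{lem:renewal} there is $A_*>1$ such that, for $A\ge A_*$, all the numbers $AA_j$ are at least $1$ and $\Pi(A)\ge\theta\sum_jw_j\Pi(AA_j)$.

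For $\varepsilon>0$ let $Z(A)=A^\beta(\Pi(A)+\varepsilon/A)$ and $\iota=\inf_{A\ge1}Z(A)\ge\varepsilon$. By the second inequality in \eqref{eq:sums}, for $A\ge A_*$,
\[
Z(A)\ge\theta\sum_jw_jA_j^{-\beta}Z(AA_j)\ge\Theta\,\iota.
\]
Since $\Theta>1$, it follows that $\iota=\inf_{[1,A_*]}Z\ge\Pi(A_*)>0$. Letting $\varepsilon\to0$ proves the claim with $c_\beta=\Pi(A_*)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $b=0$.
\begin{enumerate}
\item For $u_0=\delta_0$, the solution is not $C^\alpha$ for any $\alpha>1/2$ at any time $t>0$.
\item There is a probability measure $u_0$ supported in $[0,3]$ such that
\[
\int_1^2\|u(t,\cdot)\|_{C^{1/2}}^\gamma\,dt=+\infty\qquad\text{for every }\gamma>\frac{10}3.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case $u(t)$ is a semicircle law, whose density vanishes like a square root. We turn to the second statement.

$\bullet$ Let $\mu\ne0$ be atomic and let $\gamma>10/3$. To the right of the last atom, $f_\mu$ decreases from $+\infty$ to $0$. Let $J_\mu$ be the part of this half-line where $1/2<f_\mu<1$, and choose $A_0\geq1$ with $|f_\mu'|<A_0$ on $J_\mu$. Fix $\beta\in(5/3,2)$ with $2\beta<\gamma$.

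For $0<\delta<1$, apply the definition of $\Pi(A_0/\delta)$ to $F=f_\mu/\delta$, with $\varphi$ the indicator of $F(J_\mu)$, and multiply the resulting measure by $\delta$. This gives an atomic measure $\sigma$ on $J_\mu$, of arbitrarily small mass, with the following property: the values in $(1/2,1)$ that $f_{\mu+\sigma}$ takes at some point where $0<|f'_{\mu+\sigma}|<\delta$ form a set of measure at least $\Pi(A_0/\delta)/4$. By \eqref{eq:slope} and Proposition \ref{prop:Pi},
\[
\int_1^2N_{\mu+\sigma}^\gamma\,dt\ge\frac{c_\beta}4\Big(\frac\delta{A_0}\Big)^\beta(16\delta)^{-\gamma/2}.
\]
The right-hand side tends to $+\infty$ as $\delta\to0$.

$\bullet$ Start from the Dirac mass $\mu_0$ at $0$, and let $\gamma_n=10/3+1/n$. By the previous step, we can define $\mu_n=\mu_{n-1}+\sigma_n$, where $\sigma_n$ is an atomic measure on $J_{\mu_{n-1}}$ of mass at most $8^{-n-1}$, so that $\int_1^2N_{\mu_n}^{\gamma_n}dt>n$. By lower semicontinuity, this inequality persists in a neighbourhood of $\mu_n$ for the total variation distance. If the masses decrease fast enough, the limit $\mu$ therefore satisfies $\int_1^2N_\mu^{\gamma_n}dt>n$ for all $n$. For $\gamma>10/3$ and large $n$ we have $N_\mu^{\gamma_n}\le1+N_\mu^\gamma$. Hence $\int_1^2N_\mu^\gamma\,dt=+\infty$.

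Let us check by induction that $\mu_n$ is supported in $[0,R_n]$, where $R_n=3-2^{-n}$. If this holds for all smaller indices, then
\[
f_{\mu_{n-1}}(R_n)\le\frac1\pi\Big(\frac14+\sum_{j\ge1}8^{-j-1}4^{j+1}\Big)<\frac12,
\]
so that $J_{\mu_{n-1}}\subset(0,R_n)$. Thus $\mu$ is supported in $[0,3]$.

Finally, put $\kappa=\mu(\R)^{-1/2}\le1$, and let $u_0$ be the image of $\kappa^2\mu$ under $x\mapsto\kappa x$. This is a probability measure on $[0,3]$, and $N_{u_0}=\kappa^{1/2}N_\mu$ by \eqref{eq:Nmu}. The result follows from \eqref{eq:HL}.
\end{proof}

\end{document}
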